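# Leaves in a preferential attachment scheme with time-varying parameters: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two main limit theorems of Zhang, Tian and Pan for preferential attachment with a time-varying parameter: the joint central limit theorem (CLT) for the number of leaves, and the joint asymptotic normality of the estimators built on it. An edge-step acts on the leaves as two successive draws of the kind made in a vertex-step. By Rolle's theorem, the number of leaves given the past is therefore distributed as a sum of independent Bernoulli variables, and no martingale limit theorem is needed. The proof also identifies exactly when the CLT holds, and it applies to estimation intervals of any length tending to infinity.

## 1 Introduction

Preferential attachment, popularized by Barabási and Albert (1999), is a standard description of networks that grow over time. The leaves, or vertices of degree one, are a convenient source of information about the attachment rule. Resnick and Samorodnitsky (2016) proved a CLT for degree counts by martingale methods. Bhamidi et al. (2018) and Bet et al. (2023) used the vertices of minimal degree to detect changes in the rule.

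This paper concerns the scheme of Zhang, Tian and Pan (2022), cited below as ZTP. It combines the edge-steps of Chung and Lu (2006) with a parameter that depends on time.

### 1.1 The model and motivation

The graph $G_0$ is a single vertex, which is assigned degree one. At time $t\ge1$, a *draw* selects a vertex of $G_{t-1}$ with probability proportional to its degree in $G_{t-1}$ plus $a_t$. Here $0<1+a_t\le K$ for a constant $K$. One of two operations then produces $G_t$.

- **Vertex-step:** make one draw and join the selected vertex to a new vertex.
- **Edge-step:** make two independent draws and join the selected vertices. A loop adds two to the degree.

Write $v_t$ and $x_t$ for the numbers of vertices and leaves of $G_t$, and let $\Gamma_t=\sigma(x_0,\dots,x_t)$. The two assumptions of ZTP are in force throughout.

**Assumption 1.** The sequence $(v_t)$ is given, and is treated as nonrandom.

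**Assumption 2.** For some constant $p\in(0,1]$, we have $v_t\ge pt$ for all $t$.

The sequences $(a_t)$ and $(v_t)$ may depend on the final time $T$, with $p$ and $K$ fixed.

Our aim is to prove Theorems 1 and 2 of ZTP, on which their change point procedures rest. The original argument uses a $3\times3$ moment recursion, a rescaled martingale, the martingale CLT, and two-sided estimates for five functions. That route also requires the summed conditional variances to concentrate. We use instead an exact representation by independent variables. One inequality then supplies both of the lower bounds we need, and Cauchy's estimate supplies both upper bounds.

Deducing normality from real zeros is the method of Harper (1967). Vatutin and Mikhailov (1982) used it for empty cells in occupancy problems, and Hwang et al. (2020) survey its use for Eulerian recurrences. The preservation of real zeros used below is a classical fact about Laguerre's polar derivative.

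For trees, this approach to leaves is not new. Bóna (2009) applied it to Stirling permutations, whose plateaux correspond to the leaves of plane-oriented recursive trees. Closest to our argument, Bryc et al. (2009) study the zeros of the generating function for vertex-steps. They obtain a CLT when $t$ times the probability of drawing a given leaf converges. What we add is the splitting of an edge-step into two draws, together with estimates that need no convergence of $a_t$ or $v_t/t$.

### 1.2 Organization of the paper

Section 2.1 states the results for the leaves, and Section 2.2 those for the estimator. Section 3 allows the type of each step to be random. The Appendix contains the proofs, which use no result of ZTP or of the other papers above.

## 2 Main results

For $0\le s<t$, put
$$\Lambda_{s,t}=\sum_{s<j\le t}(1+a_j),\qquad Z_{s,t}=\frac{x_t-E(x_t\mid\Gamma_s)}{[\operatorname{Var}(x_t\mid\Gamma_s)]^{1/2}},$$
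with $Z_{s,t}=0$ if the denominator vanishes. Let $f_{s,t}(a)$ and $g_{s,t}(a)$ be the conditional mean and variance of $x_t$ given $\Gamma_s$, computed with $a_j=a$ for $s<j\le t$. In both theorems $k$ is fixed, and the times
$$0\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\le T$$
depend on $T\to\infty$.

### 2.1 The number of leaves

We first describe the conditional law of $x_t$ and bound its spread from below.

**Lemma 1.** *Given $\Gamma_s$, the law of $x_t$ is that of a finite sum of independent Bernoulli variables.*

**Lemma 2.** *There are $c,C>0$, depending only on $p$ and $K$, such that with probability at least $1-C/\Lambda_{s,t}$,*
$$\operatorname{Var}(x_t\mid\Gamma_s)\ge c\Lambda_{s,t}$$
*and, in the case where $a_j=a$ for $s<j\le t$, also $-(1+a)f_{s,t}'(a)\ge c\Lambda_{s,t}$.*

These two facts give the CLT.

**Theorem 1.** *The vector $(Z_{s_1,t_1},\dots,Z_{s_k,t_k})$ converges in distribution to $N(0,I_k)$ if and only if $\min_i\Lambda_{s_i,t_i}\to\infty$.*

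Theorem 1 of ZTP is the case of adjacent intervals with lengths of order $T$. Their requirement that $a_t>-1$ be bounded has to be read as including "bounded away from $-1$", and then each $\Lambda_{s_i,t_i}$ has order $T$. Without some such condition the statement is false, as the "only if" part shows for $a_t=-1+2^{-t}$.

### 2.2 The estimator on intervals without a change point

ZTP estimate the parameter on $(s,t]$ by minimizing $(f_{s,t}(a)-x_t)^2$ over $a$. Transferring the CLT to this estimator takes one more lemma.

**Lemma 3.** *The function $f_{s,t}$ is nonincreasing on $(-1,\infty)$, and for every $a>-1$,*
$$|f_{s,t}''(a)|\le\frac{4(t-s)}{(1+a)^2},\qquad |g_{s,t}'(a)|\le\frac{4(t-s)}{1+a}.$$

**Theorem 2.** *Fix $\alpha_1,\dots,\alpha_k>-1$. Let $a_j=\alpha_i$ for $s_i<j\le t_i$, and let $\min_i(t_i-s_i)\to\infty$. With probability tending to one, each equation $f_{s_i,t_i}(a)=x_{t_i}$ has exactly one solution $\hat\alpha_i\in(-1,\infty)$. Furthermore,*
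$$\left(\frac{f_{s_i,t_i}'(\hat\alpha_i)\,(\hat\alpha_i-\alpha_i)}{g_{s_i,t_i}^{1/2}(\hat\alpha_i)}\right)_{1\le i\le k}\ \xrightarrow{\ d\ }\ N(0,I_k).$$

This contains Theorem 2 of ZTP, where each $t_i-s_i$ is required to have order $T$.

## 3 Extension to random steps

Suppose that a random sequence $(v_t)$ with $\inf_{t\ge1} v_t/t>0$ almost surely is generated first, and that the graph is then built from it. Both normal limits hold conditionally on $(v_t)$. By bounded convergence they also hold unconditionally, with the same conditional normalizations. This covers the scheme of Chung and Lu, in which each step is independently a vertex-step with a fixed positive probability.

## Appendix: Proofs of the theorems

### A.1 Draws and births

Set $b_j=1+a_j$ and $r_j=2j-1-v_{j-1}$. Since $1\le v_{j-1}\le j$, we have $j-1\le r_j\le 2j$. The degrees in $G_{j-1}$ sum to $2j-1$, so a draw at step $j$ selects a given leaf with probability
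$$m_j=\frac{b_j}{r_j+b_jv_{j-1}},\qquad\text{that is,}\qquad \frac1{m_j}=v_{j-1}+\frac{r_j}{b_j}.\tag{1}$$

Cross off a leaf as soon as it is drawn, and let $x$ count the leaves not yet crossed off. Whatever the past, $x$ changes by two kinds of move.

- A *draw* at step $j$ lowers $x$ by one with probability $m_jx$, and otherwise leaves it unchanged.
- A *birth* raises $x$ by one.

A vertex-step is a draw followed by a birth. An edge-step is two successive draws with the same $m_j$. This is exact for loops too, because a leaf drawn twice is crossed off only once.

Let $\mu$ and $V$ be the mean and variance of the current count given $\Gamma_s$. They start at $x_s$ and $0$. A birth adds one to $\mu$ and does not change $V$. In a draw with $m=m_j$, the indicator of a loss has mean $m\mu$ and has covariance $mV$ with $x$. A draw therefore acts by
$$\mu\mapsto(1-m)\mu,\qquad V\mapsto(1-2m)V+m\mu(1-m\mu).\tag{2}$$

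### A.2 Proof of the central limit theorem for the leaves

**Proof of Lemma 1.** We show that the generating polynomial $P(z)=E(z^x\mid\Gamma_s)$ always has only real zeros. These lie in $(-\infty,0]$, since the coefficients are nonnegative. Initially $P(z)=z^{x_s}$, and a birth multiplies $P$ by $z$. A draw replaces $P$ by
$$P(z)+m(1-z)P'(z)=m(1-z)^{1+1/m}\,\frac{d}{dz}\Big[(1-z)^{-1/m}P(z)\Big],\qquad z<1.$$
If $P$ has degree $d$, Rolle's theorem gives the new polynomial at least $d-1$ real zeros, counted with multiplicity. Its degree is at most $d$ and its nonreal zeros come in pairs, so all its zeros are real.

Since $P(1)=1$, it follows that $P(z)=\prod_l(1-q_l+q_lz)$ with $q_l\in(0,1]$. This is the generating function of a sum of independent Bernoulli variables. ∎

**Proof of Lemma 2.** By enlarging $C$, we may assume that $\Lambda=\Lambda_{s,t}$ exceeds any given constant depending on $p$ and $K$. Let $u>s$ be the first time with $\Lambda_{s,u}\ge\Lambda/2$. As $b_j\le K$,
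$$\Lambda/4\le\sum_{u<j\le t}b_j\le\Lambda/2\le Ku.\tag{3}$$
In particular, $u$ is large.

*There are many leaves after time $u$.* At least $pj/2-2$ vertices are born during $(\lceil pj/2\rceil,j]$. In this period, (1) and Assumption 2 give $m\le2/(p^2j)$. Hence, for some $\kappa=\kappa(p)>0$ and all $j\ge u$,
$$Ex_j\ge\Big(\frac{pj}2-2\Big)\Big(1-\frac2{p^2j}\Big)^{2j}\ge2\kappa j.$$
By (2), a draw adds at most $1/4$ to the variance, so $\operatorname{Var}(x_s)\le s\le u$. Chebyshev's inequality and (3) show that $|x_s-Ex_s|\le\kappa u$ with probability at least $1-2K/(\kappa^2\Lambda)$. We work on this event. By (2), $E(x_j\mid\Gamma_s)$ is an affine function of $x_s$ with slope in $[0,1]$, so
$$E(x_j\mid\Gamma_s)\ge Ex_j-\kappa u\ge\kappa j\qquad(j\ge u).\tag{4}$$

*One inequality gives both bounds.* When the parameter equals $a$, (1) gives $(1+a)\,\partial_am_j=m_j(1-m_jv_{j-1})$. The quantity $D=-(1+a)\,\partial_a\mu$ starts at $0$ and is unchanged by births. Differentiating (2) shows that a draw sends it to
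$$(1-m_j)D+m_j\mu(1-m_jv_{j-1}).$$
Before a draw at step $j$ we have $0\le\mu\le v_{j-1}\le 1/m_j$. So $w=V$ and $w=D$ are both nonnegative, and at each draw both satisfy
$$w_{\rm new}\ge(1-2m_j)\,w+m_j\mu(1-m_jv_{j-1}).\tag{5}$$

The last term is nonnegative. At the first draw of a step $j>u$, by (1) and (4), it equals
$$\frac{b_jr_j\,E(x_{j-1}\mid\Gamma_s)}{(r_j+b_jv_{j-1})^2}\ge\frac{\kappa b_j(j-1)^2}{(2+K)^2j^2}\ge\frac{\kappa b_j}{4(2+K)^2}.$$
For $j>u$ we also have $m_j\le b_j/u\le1/4$, so $1-2m_j\ge e^{-4b_j/u}$. There are at most two draws per step, so by (3) the product of these factors over all draws in $(u,t]$ is at least $e^{-8K}$. Iterating (5) from time $u$ to time $t$ and using (3) gives
$$w\ge e^{-8K}\,\frac{\kappa}{4(2+K)^2}\cdot\frac{\Lambda}{4}.\qquad∎$$

**Proof of Theorem 1.** Suppose that $\min_i\Lambda_{s_i,t_i}\to\infty$. A centred Bernoulli variable of variance $\tau\le1/4$ and an $N(0,\tau)$ variable both have third absolute moment at most $\tau$. By Taylor's formula, their characteristic functions at $\theta$ differ by at most $|\theta|^3\tau$. Apply this to each summand in Lemma 1, with $\theta=\lambda/[\operatorname{Var}(x_t\mid\Gamma_s)]^{1/2}$, and add the errors:
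$$\varepsilon_{s,t}(\lambda):=\Big|E\big(e^{\mathrm i\lambda Z_{s,t}}\mid\Gamma_s\big)-e^{-\lambda^2/2}\Big|\le\frac{|\lambda|^3}{[\operatorname{Var}(x_t\mid\Gamma_s)]^{1/2}}.$$
Since also $\varepsilon_{s,t}\le2$, Lemma 2 gives $E\varepsilon_{s_i,t_i}(\lambda)\to0$. The first $i-1$ coordinates of our vector are $\Gamma_{s_i}$-measurable. Conditioning on $\Gamma_{s_k},\dots,\Gamma_{s_1}$ in turn therefore yields
$$\Big|E\,e^{\mathrm i\sum_i\lambda_iZ_{s_i,t_i}}-e^{-\sum_i\lambda_i^2/2}\Big|\le\sum_iE\varepsilon_{s_i,t_i}(\lambda_i)\to0.$$
Lévy's continuity theorem proves the CLT.

For the converse, which is not used elsewhere, note that step $1$ is deterministic. A draw at a step $j\ge2$ loses no leaf with probability at least $1-m_jv_{j-1}\ge(1+2b_j)^{-1}\ge e^{-2b_j}$. So, given $\Gamma_s$, the variable $Z_{s,t}$ takes its largest possible value with probability at least $e^{-4\Lambda_{s,t}}$. Its conditional second moment is at most one, whence $Z_{s,t}\le e^{2\Lambda_{s,t}}$. This rules out a normal limit along any subsequence on which $\Lambda_{s,t}$ is bounded. ∎

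### A.3 Proof of the result on the estimator

**Proof of Lemma 3.** Write $f=f_{s,t}$, $g=g_{s,t}$ and $n=t-s$. Each $m_j\in(0,1]$ is nondecreasing in $a$, so $f$ is nonincreasing by (2).

Now run the same recursions for complex $a$ with $\operatorname{Re}a>-1$. By (1), $\operatorname{Re}(1/m_j)\ge v_{j-1}\ge1$. Thus $f$ and $g$ are analytic on this half-plane, and
$$|m_j|\le1/v_{j-1},\qquad|1-m_j|\le1,\qquad|1-2m_j|\le1.$$
Only births can increase $|\mu|$, so $|\mu|\le v_{j-1}$ and $|m_j\mu|\le1$ before each draw of step $j$. Each of the $2n$ moves therefore changes $\mu$ by at most $1$ and increases $|V|$ by at most $2$. Hence $|f-x_s|\le2n$ and $|g|\le4n$ on the half-plane. For real $a>-1$, Cauchy's estimate on the open disc with centre $a$ and radius $1+a$ gives both bounds. ∎

**Proof of Theorem 2.** Fix $i$, drop it from the notation, and write $f$, $g$ and $n$ as above. Here $\Lambda_{s,t}=(1+\alpha)n\to\infty$. Lemma 2 bounds $-f'/n$ and $g/n$ from below at $\alpha$, and Lemma 3 bounds their derivatives near $\alpha$. So there are constants $\delta>0$ and $0<\eta<1+\alpha$ such that, with probability tending to one,
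$$-f'\ge\delta n,\qquad g\ge\delta n,\qquad|f''|+|g'|\le n/\delta\qquad\text{on }J=[\alpha-\eta,\alpha+\eta].\tag{6}$$

Since $E(x_t-f(\alpha))^2=Eg(\alpha)\le4n$, we have $x_t-f(\alpha)=O_p(n^{1/2})$. By (6) and the intermediate value theorem, with probability tending to one the equation $f(a)=x_t$ has a solution $\hat\alpha$ in the interior of $J$, and $\hat\alpha-\alpha=O_p(n^{-1/2})$. There is no other solution, because $f$ is nonincreasing on $(-1,\infty)$ and strictly decreasing on $J$.

The mean value theorem gives $x_t-f(\alpha)=f'(\xi)(\hat\alpha-\alpha)$ for some $\xi$ between $\alpha$ and $\hat\alpha$. Therefore
$$\frac{f'(\hat\alpha)(\hat\alpha-\alpha)}{g^{1/2}(\hat\alpha)}=Z_{s,t}\cdot\frac{f'(\hat\alpha)}{f'(\xi)}\cdot\Big(\frac{g(\alpha)}{g(\hat\alpha)}\Big)^{1/2}.$$
By (6), the last two factors are $1+O_p(n^{-1/2})$. This holds for each $i$, so Theorem 1 and Slutsky's lemma give the joint limit. ∎
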